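\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Memory Threshold for Modified Secant Equations of Higher Order Based on Hermite Interpolation at Krylov Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
In this paper, we study how far the accuracy of modified secant equations can be raised by storing function values and gradients at earlier iterates in $\R^n$, $n\ge2$. Two iterates give the curvature along the last step with order three, and the product of the Hessian with that step with order two. Let $m\ge4$ in the first case and $m\ge3$ in the second. For almost every choice of $N$ nodes, order $m$ is attainable if and only if $N\ge\binom{n+m}{m}/(n+1)$, with one more node needed in four small cases. Our main result concerns the special nodes that the spectral conjugate gradient algorithm of Wu, Wang and Zhang generates on strictly convex quadratics. For fixed $m$ and almost all eigenvalues, starting points and stepsizes, the threshold is again $n^{m-1}/m!+O(n^{m-2})$. Below it no multi-step secant equation has order $m$, and above it the whole Hessian is attainable with order $m$. The proof rests on an asymptotic Alexander--Hirschowitz theorem for generic Krylov sequences. We also find the best error constants for affinely independent nodes, and an infinite run in $\R^3$ on which unlimited memory raises neither order.

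\section{Introduction}
This paper is concerned with the smooth minimization problem
\begin{equation}
\min_{x\in\R^n}f(x),\qquad n\ge2,
\end{equation}
and with iterations $x_{k+1}=x_k+\alpha_kd_k$ for solving it. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Quasi-Newton methods and many conjugate gradient (CG) methods use $y_k$ as an estimate of $\nabla^2f(x_{k+1})s_k$. Corrections of this estimate by function values were given by Yuan \cite{Y}, Yuan and Byrd \cite{YB}, Zhang, Deng and Chen \cite{ZDC}, Biglari, Hassan and Leong \cite{BHL}, and Khoshgam and Ashrafi \cite{KA}.

In 2023, Wu, Wang and Zhang \cite{WWZ} used a Taylor model of order $m$ to place these corrections in one family,
\begin{equation}\label{family}
z_k^{(m)}=y_k+\frac{m}{m-2}\frac{\mu_k}{\|s_k\|^2}s_k,\qquad
\mu_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k.
\end{equation}
Their Theorem 2.1 gives the error
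\[
s_k^T\nabla^2f(x_{k+1})s_k-s_k^Tz_k^{(m)}
=\frac{m-3}{3(m-2)}\nabla^3f(x_{k+1})[s_k,s_k,s_k]+o(\|s_k\|^3).
\]
Starting from the method of Jian et al.\ \cite{J}, they built the spectral CG algorithm SCGMMWLS, whose directions are $d_0=-g_0$ and
\begin{gather}
d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad
\beta_{k+1}=\max\{\beta^L_{k+1},\beta^R_{k+1}\},\label{alg}\\
\beta^L_{k+1}=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-\frac{\|z_k\|^2g_{k+1}^Td_k}{(d_k^Tz_k)^2},\qquad
\beta^R_{k+1}=\frac{g_k^Td_k}{\|d_k\|^2}.\notag
\end{gather}
The spectral parameter $\theta_{k+1}$ equals
\[
\tilde\theta_{k+1}=(s_k^Tg_{k+1}+\beta_{k+1}d_k^Tz_k)/g_{k+1}^Tz_k
\]
if this number lies in a prescribed interval, and equals $1$ otherwise. The vector $z_k=y_k+\gamma_ks_k$ is \eqref{family}, with the correction damped when $\mu_k<0$. The stepsize satisfies
\begin{equation}\label{wolfe}
f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad
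(g_{k+1}+\min\{\gamma_k,0\}s_k)^Ts_k\ge\sigma g_k^Ts_k,
\end{equation}
where $0<\rho<\sigma<1$.

No member of \eqref{family} is more accurate in order than the one with $m=3$. Remark 2.2 of \cite{WWZ} explains this by a shortage of interpolation conditions: four are used, and at least $m+1$ are required. On a line, one more node would be enough for $m=5$. Earlier iterates supply further nodes at no cost, and in 1994 Ford and Moghrabi \cite{FM} used them in multi-step secant equations, where $s_k$ is replaced by another direction $r$. Thus we ask how many iterates an equation of order $m$ needs.

We show that the usual answer is about $n^{m-1}/m!$, the number needed to determine the entire Taylor polynomial. This holds for the vector $\nabla^2f(x_{k+1})s_k$ when $m\ge3$, and for the single number $s_k^T\nabla^2f(x_{k+1})s_k$ when $m\ge4$. In particular, order three for the curvature costs two nodes and order four costs about $n^3/24$. Theorem \ref{general} gives the exact threshold for almost all nodes. Theorem \ref{main}, the main result, gives it up to $O(n^{m-2})$ for the nodes of almost every run of SCGMMWLS on a quadratic, and it covers every direction $r$. The lower bounds apply to all formulas, linear or not, that use only values and gradients at the stored nodes.

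The closest earlier results belong to polynomial interpolation. In 1995, Alexander and Hirschowitz \cite{AH} found the rank of first-order Hermite interpolation at general nodes. Galuppi and Mella \cite{GM} proved that second derivatives can also be prescribed at one node when $n\ge3$, $m\ge4$ and the number of nodes is about $n$ below the threshold. For general nodes, their result already locates our threshold to within about $n$. Neither result applies to iterates, since $N$ consecutive iterates on a diagonal quadratic have $nN$ coordinates but depend on fewer than $3n+N$ parameters. We therefore prove an asymptotic version of the theorem of \cite{AH} for Krylov sequences $v,Av,A^2v,\dots$, which we have not found in the literature. Its proof adapts Hirschowitz's induction \cite{H}, the splitting of variables in \cite{AOP} and the use of dominant monomials in \cite{D}. Removing several variables at once for cubics is an idea of Brambilla and Ottaviani \cite{BO}.

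The remaining sections are arranged as follows. Section 2 defines the order of a secant equation and treats affinely independent and general nodes. Section 3 treats Krylov sequences and the iterates of SCGMMWLS. Section 4 constructs a run on which no amount of memory helps, and Section 5 concludes.

\section{The modified secant equations with memory}
\subsection{The order of a secant equation}
Let $X=(p_1,\dots,p_N)$ be a tuple of $N\ge2$ nodes in $\R^n$. The last two stand for $x_k$ and $x_{k+1}$, and we put $s=p_N-p_{N-1}$. The \emph{data} of $f$ on $X$ are its values and gradients at the nodes. A \emph{rule} is any function of the nodes and the data. Coordinates in $\R^n$ are denoted by $\xi_1,\dots,\xi_n$.

Let $U$ be a closed ball about the origin containing $X$. Let $\Lambda$ be a linear map on symmetric matrices, which may depend on $X$. For $m\ge2$, we call $\Lambda$ \emph{attainable with order $m$ on $X$} if there are rules $\Phi_h$ such that
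\begin{equation}\label{order}
\Phi_h(\text{data of $f$ on $hX$})=h^2\Lambda(\nabla^2f(hp_N))+o(h^m)\qquad(h\downarrow0),
\end{equation}
uniformly on bounded subsets of $C^{m+1}(U)$. For $\Lambda(H)=s^THs$, this means an error $o(\|s_k\|^m)$ in the curvature, so $s_k^Tz_k^{(3)}$ has order three. For $\Lambda(H)=Hs$, it means an error $o(\|s_k\|^{m-1})$ in $\nabla^2f(x_{k+1})s_k$, so $y_k$ has order two.

Let $I_m(X)$ be the space of polynomials of degree at most $m$ with zero data on $X$. The following lemma is a standard principle of optimal recovery and numerical differentiation \cite{MR,DS}.

\begin{lemma}\label{exact}
$\Lambda$ is attainable with order $m$ on $X$ if and only if $\Lambda(\nabla^2F(p_N))=0$ for all $F\in I_m(X)$.
\end{lemma}
\begin{proof}
If the condition holds, some linear function of the data equals $\Lambda(\nabla^2F(p_N))$ for every polynomial $F$ of degree at most $m$. Apply it to $x\mapsto f(hx)$. This function differs from its Taylor polynomial of degree $m$ by $O(h^{m+1})$ in $C^2(U)$, which gives \eqref{order}.

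Conversely, let $F\in I_m(X)$ and $F_h(x)=h^mF(x/h)$. The functions $F_h$, $0<h\le1$, are bounded in $C^{m+1}(U)$ and have the same data on $hX$ as the zero function. Since $h^2\nabla^2F_h(hp_N)=h^m\nabla^2F(p_N)$, relation \eqref{order} forces $\Lambda(\nabla^2F(p_N))=0$.
\end{proof}

\subsection{The affinely independent nodes}
With exact line searches on a strictly convex quadratic, SCGMMWLS is the linear CG method, so all its iterates are affinely independent. On such nodes, memory does not even improve the error constants.

\begin{theorem}\label{const}
Let the nodes be affinely independent, and let $K>0$.

(1) Consider all $f\in C^4(\R^n)$ with $|\nabla^4f(x)[u,u,u,u]|\le K\|u\|^4$ for all $x,u$. The least worst-case error of a rule for $s^T\nabla^2f(p_N)s$ is $K\|s\|^4/12$, and $s_k^Tz_k^{(3)}$ attains it.

(2) Let $N\le n$, and consider all $f$ with $K$-Lipschitz Hessian in the spectral norm. The least worst-case error of a rule for $\nabla^2f(p_N)s$ is $K\|s\|^2/2$, and $y_k$ attains it.
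\end{theorem}
\begin{proof}
Put $\varphi(t)=f(p_{N-1}+ts)$. Integration by parts gives
\[
\varphi''(1)-s_k^Tz_k^{(3)}=\int_0^1t^2(1-t)\varphi''''(t)\,dt,
\]
and hence the upper bound in (1). The nodes lie on a sphere $Q=0$, where $Q(x)=\|x-c\|^2-\varrho^2$. The functions $\pm KQ^2/24$ belong to the class and have zero data. Their curvatures are $\pm K\|s\|^4/12$, which gives the lower bound.

The upper bound in (2) follows from $y_k=\int_0^1\nabla^2f(p_{N-1}+ts)s\,dt$. For the lower bound, write $x=(\xi',\xi_n)$. After an isometry, the nodes satisfy $\xi_n=0$ and $\|\xi'\|=\varrho$. Then
\begin{equation}\label{cubic}
G=\tfrac12\xi_n(\|\xi'\|^2-\varrho^2)-\tfrac16\xi_n^3\in I_3(X),\qquad
\nabla^2G=\begin{pmatrix}\xi_nI&\xi'\\ {\xi'}^T&-\xi_n\end{pmatrix}.
\end{equation}
This matrix is linear in $x$ and has norm $\|x\|$. Also $\|\nabla^2G(p_N)s\|=|p_N^Ts|=\|s\|^2/2$. The functions $\pm KG$ give the lower bound.
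\end{proof}

\subsection{The nodes in general position}
For $m\ge3$, define
\[
N^*(n,m)=\left\lceil\frac1{n+1}\binom{n+m}{m}\right\rceil,
\]
increased by one when $(n,m)$ is $(2,4)$, $(3,4)$, $(4,3)$ or $(4,4)$. We use the following part of the Alexander--Hirschowitz theorem. It passes from complex to real nodes because the real zeros of a nonzero polynomial form a null set.

\begin{theorem}[\cite{AH}; see also {\cite[Theorem 1.1]{BO}}]\label{AH}
For $m\ge3$ and almost every $X\in(\R^n)^N$, we have $I_m(X)=\{0\}$ if and only if $N\ge N^*(n,m)$.
\end{theorem}

We now show that one secant equation needs exactly as many nodes as the whole polynomial.

\begin{theorem}\label{general}
Let either $\Lambda(H)=Hs$ and $m\ge3$, or $\Lambda(H)=s^THs$ and $m\ge4$. For almost every $X\in(\R^n)^N$, the map $\Lambda$ is attainable with order $m$ on $X$ if and only if $N\ge N^*(n,m)$.
\end{theorem}
\begin{proof}
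Sufficiency follows from Lemma \ref{exact} and Theorem \ref{AH}. The condition in Lemma \ref{exact} says that two matrices with entries polynomial in $X$ have equal rank. So it either holds almost everywhere or fails almost everywhere. Suppose it holds. For almost every $X$, it then holds for every ordering of the nodes. We claim that
\begin{equation}\label{triple}
\nabla^2F(p_i)=0\qquad(F\in I_m(X),\ 1\le i\le N).
\end{equation}

For $\Lambda(H)=Hs$, the cubic \eqref{cubic} excludes $N\le n$. Hence the vectors $p_i-p_j$, $j\ne i$, span $\R^n$. Each is annihilated by $\nabla^2F(p_i)$, which gives \eqref{triple}.

For $\Lambda(H)=s^THs$, suppose first that $N<\binom{n+2}{2}$. Values at three distinct collinear points are independent on quadratic polynomials. Further points can be added, keeping independence, until there are $\binom{n+2}{2}$. Thus, for almost every $X$, some quadratic polynomial $Q$ vanishes on $X$ but not at $(p_{N-1}+p_N)/2$. Then $Q^2\in I_m(X)$ and
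\[
s^T\nabla^2(Q^2)(p_N)s=2(s^T\nabla Q(p_N))^2\ne0,
\]
a contradiction. Hence $N-1\ge\binom{n+1}{2}$. For almost every $X$, no nonzero quadratic form vanishes at all $p_i-p_j$, $j\ne i$, and \eqref{triple} follows again.

By \eqref{triple}, the space $I_m(X)$ is closed under partial differentiation. It contains no nonzero constant, so it is $\{0\}$. Theorem \ref{AH} now gives $N\ge N^*(n,m)$.
\end{proof}

\begin{remark}
The smallest dimension tested in \cite{WWZ} is $n=100$. There $N^*(100,3)=1751$ and $N^*(100,4)=45526$, while the runs are limited to $10000$ iterations.
\end{remark}

\section{The analysis of the iterates}
\subsection{Hermite interpolation at Krylov sequences}
For nonzero numbers $\omega_1,\dots,\omega_n$, called the \emph{bases}, put
\[
v_j=(\omega_1^j,\dots,\omega_n^j)^T,\qquad j\in\mathbb Z.
\]
We call $j$ the \emph{time}. Let $\mathcal H_{n,m}$ be the space of forms (homogeneous polynomials) of degree $m$ in $n$ variables. Its dimension is $D(n,m)=\binom{n+m-1}{m}$.

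Our matrices have one column for each monomial, and their rows are values or first derivatives at the points $v_j$. A shift of all times only rescales rows and columns. A statement is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the bases. Maximal rank for one choice of the bases implies maximal rank generically. We use two tools.

\medskip\noindent\emph{Vandermonde property.}
A nonzero sum of $l$ real exponentials has at most $l-1$ real zeros. Hence the values of distinct monomials at distinct times generically form a matrix of maximal rank.

\medskip\noindent\emph{Splitting.}
Let $u$ be a group of variables, and write $F=\sum_lF_l$, where $F_l$ has degree $l$ in $u$. Choose nonintegers $\kappa_1<\kappa_2<\cdots$. Multiply the bases of $u$ by $t$, and multiply the columns of $F_l$ by $t^{-\kappa_1-\dots-\kappa_l}$. Up to a factor common to the row, $F_l$ then enters a row at time $j$ with the weight
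\begin{equation}\label{weight}
t^{(j-\kappa_1)+\dots+(j-\kappa_l)}.
\end{equation}
For $t>1$, the weight is largest when $l$ is the number of $\kappa_i$ below $j$. We say that time $j$ is \emph{given to} this $F_l$. Normalize the rows and let $t\to\infty$. A value or derivative at a time given to $F_l$ becomes the same value or derivative of $F_l$. There is one exception: at a time given to $F_0$, a derivative with respect to $u$ becomes that derivative of $F_1$.

The limit is block diagonal. If all blocks generically have independent rows, or all have independent columns, then so does the original matrix. Using $1/t$ for the bases reverses the order in which times are given to the parts.

\medskip
Quadratic forms cannot start an induction on the degree, because symmetry makes their gradients at any two points dependent. We use pairs of quadratic forms instead.

\begin{lemma}\label{pencil}
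On pairs $(Q_1,Q_2)\in\mathcal H_{n,2}^2$, take the rows $Q_1(v_j),Q_2(v_j)$ at $e$ consecutive times, and the rows
\[
Q_1(v_j),\qquad\nabla Q_1(v_j)+\lambda^j\nabla Q_2(v_j)
\]
at the next $\delta$ times. If $|2e+(n+1)\delta-n(n+1)|\ge n+1$, this matrix has maximal rank for generic $(\omega,\lambda)$.
\end{lemma}
\begin{proof}
We first show that the columns are independent whenever $\delta\ge n$. Regard a pair in the kernel as symmetric matrices. For two of the last $\delta$ times $i\ne j$,
\[
v_i^T(Q_1+\lambda^jQ_2)v_j=0=v_i^T(Q_1+\lambda^iQ_2)v_j.
\]
Hence $v_i^TQ_1v_j=v_i^TQ_2v_j=0$. The row $Q_1(v_j)$ gives the same for $i=j$. These $v_j$ span $\R^n$, so $Q_1=Q_2=0$.

Now let $\delta<n$. The hypothesis allows us to make $\delta$ even, by adding a final time if there are fewer rows than columns and deleting one otherwise. Adding or deleting initial times then reduces the lemma to this claim: for even $\delta\le n$ and $e=(n+1)(n-\delta)/2$, the square matrix is generically nonsingular.

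For $\delta=0$ the claim is the Vandermonde property. For $\delta\ge2$ we use induction on $n$, and the case $n=\delta$ was treated above. If $n>\delta$, write $Q_i=Q_i'+\xi_n\ell_i+c_i\xi_n^2$ and split with $u=\xi_n$ in reversed order. Give the first time to $(c_1,c_2)$, the next $n-1-\delta/2$ times to $(\ell_1,\ell_2)$, and the rest to $(Q_1',Q_2')$.

The block of $(c_1,c_2)$ is nonsingular. The block of $(Q_1',Q_2')$ is the square matrix for $n-1$, because $e-(n-\delta/2)=n(n-1-\delta)/2$. The remaining block has the rows $\ell_1(v_j),\ell_2(v_j)$ at $n-1-\delta/2$ times, and the rows $\ell_1(v_j)+\lambda^j\ell_2(v_j)$ at the last $\delta$ times. In this block multiply $\ell_2$ by $\lambda^{-\kappa}$, where $\kappa$ is the midpoint of the last $\delta$ times, and let $\lambda\to\infty$. Each $\ell_i$ is then evaluated at $n-1$ distinct times, so this block is generically nonsingular too.
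\end{proof}

Let $M_{n,m}(b,N)$ be the matrix on $\mathcal H_{n,m}$ with the rows $F(v_j)$ for $-b<j\le0$ and $\nabla F(v_j)$ for $1\le j\le N$. It has $b+nN$ rows. By Euler's identity, the gradient of a form at a point determines its value there.

\begin{theorem}\label{krylov}
For each $m\ge3$ there is a constant $C_m$ such that, for all $n\ge1$ and $b,N\ge0$ with
\[
|b+nN-D(n,m)|\ge C_mn^{m-1},
\]
the matrix $M_{n,m}(b,N)$ generically has maximal rank.
\end{theorem}
\begin{proof}
We use induction on $m$ and, for fixed $m$, on $n$. We write $C$ for $C_m$. It is taken large at the end, and constants in $O(\cdot)$ depend on $m$ but not on $C$.

Put $\nu=2$ if $m=3$ and $\nu=1$ otherwise. Let $n'=n-\nu$, and let $u$ consist of the last $\nu$ variables. The parts $F_1$ form a space of dimension $E=\nu D(n',m-1)$, and
\begin{equation}\label{dims}
D(n,m)=D(n',m)+E+O(n^{m-2}).
\end{equation}
Let $M'(e,\delta)$ have the rows $\nabla_uF_1$ at $e$ consecutive times and the rows $\partial_1F_1,\dots,\partial_{n-1}F_1$ at the next $\delta$ times. Up to row factors, this is $M_{n',m-1}(e,\delta)$ if $m\ge4$. If $m=3$, it is the matrix of Lemma \ref{pencil} in $n'$ variables, with $F_1=\xi_{n-1}Q_1+\xi_nQ_2$ and $\lambda=\omega_n/\omega_{n-1}$. So there is $c=c(m)>0$ such that $M'(e,\delta)$ generically has maximal rank whenever
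\begin{equation}\label{block}
|\nu e+(n-1)\delta-E|\ge cn^{m-2}.
\end{equation}

Put $L(n)=\nu D(n,m-1)/n$. Choose $n_0\ge4$, depending only on $m$, such that for $n>n_0$
\begin{equation}\label{large}
\frac{\nu D(n,m)}{n}\le E-cn^{m-2},\qquad L(n)+L(n')\le\dim\{F_2\}.
\end{equation}
This is possible because the ratio of the two sides tends to $1/m$ in the first inequality. In the second it tends to $2/3$ if $m=3$ and to $2/(m-1)$ if $m\ge4$. Take $C>D(n_0,m)$.

\medskip\noindent\emph{Independence of the rows.}
Let $b+nN\le D(n,m)-Cn^{m-1}$. We prove the stronger statement that the rows stay independent when values at the times $N+1,\dots,N+a$ are appended, where $a\le L(n)$. For $n\le n_0$ the hypothesis cannot hold, so let $n>n_0$.

Put $W(\delta)=\nu(N-\delta)+(n-1)\delta$. By \eqref{large}, there is a largest integer $\delta\in[0,N]$ with $W(\delta)\le E-cn^{m-2}$. It satisfies $\delta\le E/(n-1)\le L(n')$.

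Keep only the columns of $F_0,F_1,F_2$. At the times $N-\delta<j\le N$, replace the row $\partial_nF$ by
\[
F-u^T\nabla_uF=F_0-F_2.
\]
This row operation is invertible: by Euler's identity the new row is a combination of the partial derivatives, in which $\partial_nF$ has the coefficient $(1/m-1)\xi_n\ne0$.

Now split with $\kappa_1=N-\delta+1/4$ and $\kappa_2=N+1/2$. By \eqref{weight}, a new row becomes a value of $F_0$ if $2j<\kappa_1+\kappa_2$, and a value of $-F_2$ otherwise. We obtain three blocks.
\begin{itemize}
\item The block of $F_2$ consists of values at no more than $a+\delta$ distinct times. They are independent by \eqref{large} and the Vandermonde property.
\item The block of $F_1$ is $M'(N-\delta,\delta)$. Its rows are independent by \eqref{block}.
\item The block of $F_0$ is $M_{n',m}(b,N-\delta)$, with values appended at the next $a'$ times, where $a'\le\delta\le L(n')$.
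\end{itemize}
If $\delta=N$, the last block consists of values only. There are at most $b+N\le D(n,m)-Cn^{m-1}\le D(n',m)$ of them for large $C$, so they are independent. If $\delta<N$, maximality gives $W(\delta)\ge E-cn^{m-2}-n$. By \eqref{dims},
\begin{align*}
b+n'(N-\delta)&=b+nN-W(\delta)-\delta\\
&\le D(n',m)-Cn^{m-1}+O(n^{m-2})\le D(n',m)-C(n')^{m-1}
\end{align*}
for large $C$, since $n^{m-1}-(n')^{m-1}\ge n^{m-2}$. So the induction hypothesis applies to the last block.

\medskip\noindent\emph{Independence of the columns.}
Let $b+nN\ge D(n,m)+Cn^{m-1}$. If $n\le n_0$ or $b\ge D(n,m)$, then $b+N\ge D(n,m)$ and the values alone suffice. Otherwise $n>n_0$ and $N>Cn^{m-2}$.

Put $T=(m+1)n^{m-3}$ and $N'=N-(m-1)T$, and now let $W(\delta)=\nu(N'-\delta)+(n-1)\delta$. For large $C$ we have $W(N')\ge E+cn^{m-2}$. Let $\delta\ge0$ be the least integer with $W(\delta)\ge E+cn^{m-2}$. Split, giving the times up to $N'-\delta$ to $F_0$, the next $\delta$ times to $F_1$, and $T$ further times to each of $F_2,\dots,F_m$.

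For $2\le l<m$, each derivative $\partial_iF_l$ with $i\le n'$ involves at most $T$ monomials. The same holds for the derivatives of $F_m$. If these derivatives vanish at $T$ times, they vanish identically, and then $F_l=0$. So the blocks with $l\ge2$ have independent columns. So does the block of $F_1$, which contains $M'(N'-\delta,\delta)$.

The block of $F_0$ is $M_{n',m}(b,N'-\delta)$. If $\delta=0$, then $N'\ge E/\nu=D(n',m-1)$, and the Vandermonde property applies to each $\partial_iF_0$. If $\delta>0$, minimality gives $W(\delta)\le E+cn^{m-2}+n$, and hence $\delta=O(n^{m-2})$. Therefore
\begin{align*}
b+n'(N'-\delta)&=b+nN-n(m-1)T-W(\delta)-\delta\\
&\ge D(n',m)+Cn^{m-1}-O(n^{m-2})\ge D(n',m)+C(n')^{m-1}
\end{align*}
for large $C$, and the induction hypothesis applies. Every requirement on $C$ depends only on $m$, so the theorem follows.
\end{proof}

Next we include the Hessian at the last point. Consider vectors $P_1,\dots,P_N\in\R^{n+1}$, and let $M$ be the matrix on $\mathcal H_{n+1,m}$ with the rows $\nabla G(P_j)$. We call the tuple \emph{free} if $M$ has independent rows and the space
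\[
\{\nabla^2G(P_N):G\in\ker M\}
\]
contains a matrix of rank at least $n$ (when $m=3$), or has dimension at least $n(n+1)/2$ (when $m\ge4$).

Freeness is preserved by invertible linear maps and by rescaling the individual vectors. When the rows are independent, $\ker M$ is the range of the polynomial matrix $\det(MM^T)I-M^T\operatorname{adj}(MM^T)M$. Hence the tuples that are not free are the common zeros of a family of polynomials. In particular, the free tuples form an open set.

\begin{lemma}\label{free}
If $m\ge3$ and $2\le N\le n^{m-1}/m!-(C_m+1)n^{m-2}$, then there are positive bases for which the tuple $P_j=(0,v_j)$, $1\le j\le N$, is free.
\end{lemma}
\begin{proof}
Write the coordinates as $(\xi_0,\xi',\xi_n)$ and put $v_j=(v_j',\omega_n^j)$. Choose $\omega_1,\dots,\omega_{n-1}$ positive and generic. Multiply the last coordinate by $\omega_n^{1/2-N}$, divide $P_N$ by $\omega_n^{1/2}$, and let $\omega_n\to\infty$. By openness, it suffices to show that the limit
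\[
P_j=(0,v_j',0)\quad(j<N),\qquad P_N=(0,0,1)
\]
is free.

Write $G=\sum_{i,l}\xi_0^i\xi_n^lG_{il}(\xi')$. For $j<N$, the rows are $\nabla G_{00}(v_j')$, $G_{10}(v_j')$ and $G_{01}(v_j')$. The hypothesis implies
\[
N\le(n-1)^{m-1}/m!-C_m(n-1)^{m-2}.
\]
Since $D(n-1,l)\ge(n-1)^l/l!$, these rows are independent by Theorem \ref{krylov} and the Vandermonde property. The rows at $P_N$ are nonzero multiples of the coefficients of the monomials divisible by $\xi_n^{m-1}$. Those monomials occur in no other row, so all rows are independent.

If $m\ge4$, then $\xi_n^{m-2}Q(\xi_0,\xi')$ lies in $\ker M$ for every quadratic form $Q$. The Hessians of these forms at $P_N$ fill a space of dimension $n(n+1)/2$.

If $m=3$, take
\[
Q(\xi')=\sum_{i=1}^{n-1}\xi_i\xi_{n-i}+\sum_{1\le i\le l,\ i+l<n}c_{il}\xi_i\xi_l.
\]
There are $\lfloor(n-1)^2/4\rfloor\ge N-1$ coefficients $c_{il}$, so they can be chosen to give $Q(v_j')=0$ for all $j<N$. The matrix of $Q$ has a nonzero antidiagonal with zeros below it, so it is nonsingular. Thus $\xi_n(Q+\xi_0^2)$ lies in $\ker M$, and its Hessian at $P_N$ has rank $n$.
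\end{proof}

\subsection{The memory threshold for SCGMMWLS}
The iteration commutes with translations and orthogonal maps. So the following assumption covers all strictly convex quadratics.

\begin{assum}\label{quad}
The points $x_0,\dots,x_{k+1}$ are generated by \eqref{alg} with stepsizes $\alpha_0,\dots,\alpha_k>0$ on $q(x)=\frac12x^TAx$, where $A=\operatorname{diag}(\omega_1,\dots,\omega_n)$ is positive definite.
\end{assum}

Here $\mu_j=0$ and $z_j=y_j=As_j$. Conditions \eqref{wolfe} allow the whole interval $[(1-\sigma)\alpha_j^*,2(1-\rho)\alpha_j^*]$, where $\alpha_j^*$ is the exact stepsize. So the admissible stepsizes form a set of positive measure.

A \emph{branch} is a choice, at each iteration, of one of $\beta^L,\beta^R$ and one of $\tilde\theta,1$. On a fixed branch, the iterates are rational functions of $(\omega,x_0,\alpha_0,\dots,\alpha_k)$. To show that a rational function is not identically zero, we may evaluate it at any parameters, including those that violate \eqref{wolfe} or would select another branch. Very long steps turn every branch into the power method.

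\begin{lemma}\label{power}
Fix a branch and positive bases. Put $x_0=tv_0$ and $\alpha_0=\dots=\alpha_k=t$. For large $t$ all denominators are nonzero, and there are constants $c_j\ne0$ with
\[
x_j=t^{j+1}(c_jv_j+o(1))\qquad(t\to\infty,\ 0\le j\le k+1).
\]
\end{lemma}
\begin{proof}
We prove this together with $d_j=t^{j+1}(c_{j+1}v_{j+1}+o(1))$. For $j=0$, take $c_0=1$ and $c_1=-1$. If both relations hold for $j$, then
\[
s_j,\ x_{j+1}=t^{j+2}(c_{j+1}v_{j+1}+o(1)),\qquad
y_j,\ g_{j+1}=t^{j+2}(c_{j+1}v_{j+2}+o(1)).
\]
In the formula
\begin{equation}\label{betaL}
\beta^L_{j+1}d_j=\left(\frac{g_{j+1}^Ty_j}{s_j^Ty_j}-\frac{\|y_j\|^2g_{j+1}^Ts_j}{(s_j^Ty_j)^2}\right)s_j,
\end{equation}
both fractions tend to $\|v_{j+2}\|^2/v_{j+1}^Tv_{j+2}$. Also $\|\beta^R_{j+1}d_j\|\le\|g_j\|$. Thus $\beta_{j+1}d_j=o(t^{j+2})$ for either choice, and $\tilde\theta_{j+1}\to v_{j+1}^Tv_{j+2}/\|v_{j+2}\|^2>0$. The relations for $j+1$ follow with $c_{j+2}=-c_{j+1}\lim\theta_{j+1}\ne0$.
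\end{proof}

With these lemmas we can prove the main result.

\begin{theorem}\label{main}
For each $m\ge3$ there is a constant $K_m$ with the following property. Suppose Assumption \ref{quad} holds and $2\le N\le k+2$, and let $X=(x_{k+2-N},\dots,x_{k+1})$. Then for almost every $(\omega,x_0,\alpha_0,\dots,\alpha_k)$:

(1) If $N\le n^{m-1}/m!-K_mn^{m-2}$, there is no $r\ne0$ for which $H\mapsto Hr$ is attainable with order $m$ on $X$. If moreover $m\ge4$, no nonzero linear function of the Hessian is attainable with order $m$ on $X$.

(2) If $N\ge n^{m-1}/m!+K_mn^{m-2}$, the whole Hessian is attainable with order $m$ on $X$.
\end{theorem}
\begin{proof}
There are finitely many branches, so it suffices to treat one.

(1) Let $K_m\ge C_m+1$ and take the bases of Lemma \ref{free}. In the setting of Lemma \ref{power}, $t^{-j-1}(1,x_j)\to(0,c_jv_j)$. A shift of time is an invertible diagonal map, so the tuple of the $(1,x_j)$, $x_j\in X$, is free for large $t$. Hence one of the polynomials defining the nonfree tuples becomes a nonzero rational function of the parameters. It follows that the tuple is free for almost all parameters.

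A polynomial $F$ of degree at most $m$ lies in $I_m(X)$ exactly when the form $G(\xi_0,x)=\xi_0^mF(x/\xi_0)$ has zero gradient at these $(1,x_j)$. By Euler's identity, $\nabla^2G(1,x_{k+1})$ then annihilates $(1,x_{k+1})$. So this matrix is determined by its block $\nabla^2F(x_{k+1})$ and has the same rank. Freeness therefore shows that the matrices $\nabla^2F(x_{k+1})$, $F\in I_m(X)$, include a nonsingular matrix if $m=3$, and all symmetric matrices if $m\ge4$. Lemma \ref{exact} gives (1).

(2) We show that the matrix of the data on $X$, acting on polynomials of degree at most $m$, has independent columns. Its minors are rational in the parameters, so one instance is enough. Take generic positive bases and the parameters of Lemma \ref{power}. Write $F=F_0+\dots+F_m$ with $F_l\in\mathcal H_{n,l}$, and scale the columns as in the splitting, with $u$ consisting of all variables.

Give the first time to the constant $F_0$, and keep only the value there. Give the next $D(n,l-1)$ times to $F_l$, for $l=1,\dots,m-1$ in turn, and give the rest to $F_m$. Keep the gradients at these times. As $t\to\infty$, the normalized matrix becomes block diagonal. Up to row factors, the block of $F_l$, $l\ge1$, has the rows $\nabla F_l(v_j)$.

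The blocks with $l<m$ have independent columns by the Vandermonde property, and they use $O(n^{m-2})$ times. Since $D(n,m)/n=n^{m-1}/m!+O(n^{m-2})$, at least $D(n,m)/n+C_mn^{m-2}$ times remain for $F_m$ when $K_m$ is large. Theorem \ref{krylov} with $b=0$ applies to this block. Hence $I_m(X)=\{0\}$ for almost all parameters, and Lemma \ref{exact} gives (2).
\end{proof}

\begin{remark}
On $q$ itself the standard secant equation is exact, but a rule cannot tell from its data that the objective is $q$. Let $N=k+2$, and let $F_h$ be as in the proof of Lemma \ref{exact}. Started at $hx_0$ with the same stepsizes, the algorithm produces the same points $hX$, values and gradients on $q$ and on $q+F_h$. So under the bound in (1), the obstruction arises between two actual runs with identical complete histories.
\end{remark}

\section{An example with unlimited memory}
In this section, we show that Theorem \ref{main}(2) cannot be extended from almost every run to every run. On $\R^3$, put $Q=\xi_2(\xi_1-\xi_2)$ and
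\[
f^{(i)}=\tfrac12\xi_1^2+\tfrac12(1+\epsilon)\xi_2^2+\tfrac12(\xi_3+iQ)^2,\qquad i=0,1.
\]
Both polynomials have bounded level sets. Each has the origin as its only stationary point, with a positive definite Hessian there.

\begin{theorem}
Let $\rho<1/2$, and let $\epsilon>0$ be sufficiently small. There is an infinite run $x_k\to0$ of SCGMMWLS, satisfying \eqref{wolfe}, that is common to $f^{(0)}$ and $f^{(1)}$ and on which their data agree. The matrices $\Delta_k=\nabla^2f^{(1)}(x_{k+1})-\nabla^2f^{(0)}(x_{k+1})$ satisfy
\[
\|\Delta_ks_k\|\ge\frac{\epsilon}{15}\|s_k\|^2,\qquad
s_k^T\Delta_ks_k\ge\frac{\epsilon^2}{225}\|s_k\|^4\qquad(k\ge0).
\]
Hence no rule, even one that knows the data at all iterates, has error $o(\|s_k\|^2)$ for the product, or $o(\|s_k\|^4)$ for the curvature, on both functions.
\end{theorem}
\begin{proof}
The two functions have the same data on the two lines given by $\xi_3=Q=0$. So it suffices to construct a run on these lines for $f^{(0)}$. We work in the plane $\xi_3=0$, where the Hessian is $I+\epsilon J$ with $J=\operatorname{diag}(0,1)$.

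Put $w_k=(1,1)^T$, $\chi_k=-1$ for even $k$, and $w_k=(1,0)^T$, $\chi_k=1/4$ for odd $k$. We show by induction that
\begin{equation}\label{zig}
x_k=a_kw_k,\qquad
d_k=-a_k\big[(1+O(\epsilon))w_k+(\chi_k\epsilon+O(\epsilon^2))w_{k+1}\big],
\end{equation}
with $a_k\ne0$ and constants independent of $k$. At such a point, $g_k=a_k[(1+\epsilon)w_k-\epsilon w_{k+1}]$ for even $k$ and $g_k=a_kw_k$ for odd $k$. In particular, \eqref{zig} holds for $x_0=w_0$.

Given \eqref{zig}, choose the stepsize $\alpha_k=1+O(\epsilon)$ that cancels the component along $w_k$. Then $x_{k+1}=a_{k+1}w_{k+1}$, where
\begin{equation}\label{ratio}
\epsilon/5\le|a_{k+1}/a_k|\le2\epsilon.
\end{equation}
After division by $\|x_k\|^2$, the numbers $f_{k+1}-f_k$, $g_k^Ts_k$ and $g_{k+1}^Ts_k$ equal $-\frac12$, $-1$ and $0$ up to $O(\epsilon)$. Since $\mu_k=0$, conditions \eqref{wolfe} hold.

Put $e=s_k/\|s_k\|=\pm w_k/\|w_k\|+O(\epsilon)$. Expanding \eqref{betaL} gives
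\[
\beta^L_{k+1}d_k=\epsilon\,g_{k+1}^T\big(Je-(e^TJe)e\big)\,e+O(\epsilon^2|a_{k+1}|).
\]
Up to an error of the same order, this is $0$ for odd $k$ and $-\epsilon a_{k+1}w_k/4$ for even $k$. On the other hand, $\beta^R_{k+1}\|d_k\|=-(1+O(\epsilon))\|x_k\|$, so $\beta_{k+1}=\beta^L_{k+1}$. Since $w_k^Tw_{k+1}\ne0$,
\[
\tilde\theta_{k+1}=1+\Big(1-\frac{\|y_k\|^2}{s_k^Ty_k}\Big)\frac{g_{k+1}^Ts_k}{g_{k+1}^Ty_k}=1+O(\epsilon).
\]
Thus $\theta_{k+1}=1+O(\epsilon)$ for either choice, and \eqref{zig} follows for $k+1$. The new constants were obtained from \eqref{ratio} alone, so they do not grow with $k$.

Finally, $Q$ vanishes at $x_k$ and $x_{k+1}$, so $\nabla Q(x_{k+1})^Ts_k=Q(s_k)$. With $e_3$ the third unit vector,
\[
\Delta_ks_k=Q(s_k)\big(e_3+\nabla Q(x_{k+1})\big),\qquad s_k^T\Delta_ks_k=Q(s_k)^2.
\]
Here $\nabla Q$ is orthogonal to $e_3$. The bounds follow from $|Q(s_k)|=|a_ka_{k+1}|\ge\epsilon a_k^2/5$ and $\|s_k\|^2\le3a_k^2$.
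\end{proof}

\section{Conclusions}
We have determined how much memory is needed to improve the orders of accuracy in the family \eqref{family}. On affinely independent nodes, memory improves neither the order nor the constant of the curvature estimate $s_k^Tz_k^{(3)}$. On almost all nodes, a higher order $m$ needs exactly $N^*(n,m)$ of them. On the nodes of almost every run of SCGMMWLS on a quadratic, it needs $n^{m-1}/m!+O(n^{m-2})$, and on some runs no number is enough.

These results concern the accuracy of secant equations built from accepted iterates, and they make no claim about rates of convergence. Additional evaluations on the search line avoid the threshold, since $\lceil(m+1)/2\rceil$ collinear nodes give the curvature with order $m$. We have not determined whether the threshold on almost every run is exactly $N^*(n,m)$.

\begin{thebibliography}{99}
\bibitem{Y}Yuan Y. A modified BFGS algorithm for unconstrained optimization[J]. IMA Journal of Numerical Analysis, 1991, 11(3): 325-332.
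\bibitem{YB}Yuan Y, Byrd R H. Non-quasi-Newton updates for unconstrained optimization[J]. Journal of Computational Mathematics, 1995, 13: 95-107.
\bibitem{ZDC}Zhang J Z, Deng N Y, Chen L H. New quasi-Newton equation and related methods for unconstrained optimization[J]. Journal of Optimization Theory and Applications, 1999, 102: 147-167.
\bibitem{BHL}Biglari F, Hassan M A, Leong W J. New quasi-Newton methods via higher order tensor models[J]. Journal of Computational and Applied Mathematics, 2011, 235(8): 2412-2422.
\bibitem{KA}Khoshgam Z, Ashrafi A. A new modified scaled conjugate gradient method for large-scale unconstrained optimization with non-convex objective function[J]. Optimization Methods and Software, 2019, 34(4): 783-796.
\bibitem{WWZ}Wu H, Wang L, Zhang H. An improved spectral conjugate gradient algorithm based on a modified Wolfe line search. arXiv:2302.09816, 2023.
\bibitem{J}Jian J, Chen Q, Jiang X, et al. A new spectral conjugate gradient method for large-scale unconstrained optimization[J]. Optimization Methods and Software, 2017, 32(3): 503-515.
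\bibitem{FM}Ford J A, Moghrabi I A. Multi-step quasi-Newton methods for optimization[J]. Journal of Computational and Applied Mathematics, 1994, 50: 305-323.
\bibitem{AH}Alexander J, Hirschowitz A. Polynomial interpolation in several variables[J]. Journal of Algebraic Geometry, 1995, 4: 201-222.
\bibitem{GM}Galuppi F, Mella M. Identifiability of homogeneous polynomials and Cremona transformations[J]. Journal f\"ur die reine und angewandte Mathematik, 2019, 757: 279-308. See Proposition 17 of arXiv:1606.06895.
\bibitem{H}Hirschowitz A. La m\'ethode d'Horace pour l'interpolation \`a plusieurs variables[J]. Manuscripta Mathematica, 1985, 50: 337-388.
\bibitem{AOP}Abo H, Ottaviani G, Peterson C. Induction for secant varieties of Segre varieties[J]. Transactions of the American Mathematical Society, 2009, 361: 767-792.
\bibitem{D}Draisma J. A tropical approach to secant dimensions[J]. Journal of Pure and Applied Algebra, 2008, 212: 349-363.
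\bibitem{BO}Brambilla M C, Ottaviani G. On the Alexander--Hirschowitz theorem[J]. Journal of Pure and Applied Algebra, 2008, 212: 1229-1251.
\bibitem{MR}Micchelli C A, Rivlin T J. A survey of optimal recovery[M]. In: Optimal Estimation in Approximation Theory. Plenum Press, 1977: 1-54.
\bibitem{DS}Davydov O, Schaback R. Minimal numerical differentiation formulas[J]. Numerische Mathematik, 2018, 140: 555-592.
\end{thebibliography}
\end{document}
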